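\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\LARGE \bf A Short Convergence Proof for a Cooperative Learning Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main theorem of De Pasquale and Valcher on cooperative learning. The theorem concerns a team with positive initial expertise levels, positive learning coefficients, row stochastic initial appraisals and no stubborn agent. It states that all expertise levels converge to the highest initial one and that the appraisals become uniform. The proof rests on one observation: after the first step, every agent gives the best expert a weight that is bounded away from zero, so the largest gap from that expert contracts. The same estimate provides geometric convergence rates and, when stubborn agents are allowed, a necessary and sufficient condition for the whole team to approach the best expert's level.
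\end{abstract}

\section{Introduction}

People who work together learn from each other, and how much they learn depends on whom they regard as competent. The theory of Transactive Memory Systems \cite{Wegner} describes how a group comes to know which of its members knows what. Its mathematical models typically combine a rule for revising interpersonal appraisals with weighted averaging, in the tradition of DeGroot \cite{DeGroot}.

In Mei et al.\ \cite{Mei} and in Huang et al.\ \cite{Huang}, appraisals respond to observed performance and determine how the work is divided. In Askarisichani et al.\ \cite{Askarisichani}, data on small teams are used to relate influence to expertise. In De Pasquale and Valcher \cite{DPV}, the expertise levels evolve too, jointly with the appraisals. Their main result \cite[Theorem 7]{DPV} says that, from admissible initial conditions and with no stubborn agent, everybody approaches the level of the best expert and all appraisals become equal. Their proof, the only one we are aware of, first shows that the expertise vector has a limit and identifies it by contradiction. It then expands the appraisals in a series, applies a comparison test, and solves a fixed point equation.

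The objective of this paper is to prove the same theorem, under the same assumptions, directly. We look at just one column of the appraisal matrix, the one that refers to the best expert. A lower bound on this column makes the largest expertise gap shrink by a fixed factor at each step, and the appraisals follow in one more line. The argument by contradiction, the series and the separate proofs that the limits exist all disappear.

The ingredients are not new. Contraction by means of a positive column of a stochastic matrix is the classical Markov--Doeblin argument (see \cite{Seneta} for its origin in Markov's work). Replacing a nonlinear update by an averaging inequality is the method developed by Proskurnikov et al.\ \cite{PCC}. The comparison between the weakest agent and the best one already appears, in qualitative form, in \cite[Proposition 5]{DPV}. What we add is the uniform bound \eqref{column} below, which turns that comparison into a contraction. No result from these works is used without proof.

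{\bf Notation}.\ Time $t$ ranges over the nonnegative integers, and the indices $i,j,k$ over $\{1,\dots,N\}$. The symbol ${\bf 1}_N$ stands for the all-ones vector in ${\mathbb R}^N$. A {\em probability vector} has nonnegative entries that sum to $1$, and a matrix is {\em row stochastic} if its rows are probability vectors.

\section{The Cooperative Learning Model}

In the model of \cite{DPV}, each of $N$ agents has an expertise level $y_i(t)$, and agent $i$ assigns the weight $m_{ij}(t)$ to agent $j$. The appraisal matrix $M(t)=[m_{ij}(t)]$ and the expertise vector ${\bf y}(t)=[y_i(t)]$ obey
\begin{align}
m_{ij}(t+1) &= (1-\lambda_i)m_{ij}(t)+\lambda_i u_j(t), \label{m}\\
y_i(t+1) &= y_i(t)+\ell_i\max\{a_i(t)-y_i(t),0\}, \label{y}
\end{align}
where
$$u_j(t):=\frac{y_j(t)}{\sum_k y_k(t)},\qquad a_i(t):=\sum_k m_{ik}(t)y_k(t).$$
Thus $u_j$ is the share of the total expertise held by agent $j$, and $a_i$ is the average expertise as perceived by agent $i$. The learning coefficient $\ell_i$ lies in $(0,1]$, and the perception coefficient $\lambda_i$ in $[0,1]$. Agent $i$ is {\em stubborn} if $\lambda_i=0$.

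Throughout the paper we adopt the following:

\textbf{Assumption 1} [\textit{Initial conditions}]. $M(0)$ is row stochastic and ${\bf y}(0)\in(0,1]^N$.
\smallskip

We set $\alpha:=\max_i y_i(0)$, and we call {\em expert} any agent whose initial level is $\alpha$. The next lemma shows that the model is well posed. Its content is that of \cite[Proposition 1 and Lemma 2]{DPV}.

\begin{lemma}\label{invariance}
Under Assumption 1, for every $t\ge0$ the matrix $M(t)$ is row stochastic and $0<y_i(t)\le y_i(t+1)\le\alpha$ for all $i$.
\end{lemma}

\begin{proof}
Suppose that $M(t)$ is row stochastic and ${\bf y}(t)\in(0,\alpha]^N$, as is the case for $t=0$. By \eqref{m}, each row of $M(t+1)$ is a convex combination of two probability vectors. Since $a_i(t)\le\alpha$ and $0<\ell_i\le1$, the increment in \eqref{y} lies between $0$ and $\alpha-y_i(t)$. The claim follows by induction.
\end{proof}

In particular, an expert stays at level $\alpha$ forever.

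\section{Asymptotic behavior in the absence of stubborn agents}

In this section we prove \cite[Theorem 7]{DPV}, which requires the following:

\textbf{Assumption 2} [\textit{No stubborn agents}]. $\lambda_i>0$ for every $i$.

\begin{theorem}\label{main}
Under Assumptions 1 and 2, the solution of \eqref{m}-\eqref{y} satisfies
$$\lim_{t\to\infty}{\bf y}(t)=\alpha{\bf 1}_N,\qquad
\lim_{t\to\infty}M(t)=\frac{{\bf 1}_N{\bf 1}_N^\top}{N}.$$
\end{theorem}

\begin{proof}
Fix an expert $p$, and set $d_i(t):=\alpha-y_i(t)$ and $D(t):=\max_i d_i(t)$. By Lemma \ref{invariance}, $d_i(t)\ge0=d_p(t)$. Hence $u_p(t)\ge1/N$ at all times, and \eqref{m} gives
\begin{equation}
m_{ip}(t)\ge\lambda_i/N,\qquad t\ge1. \label{column}
\end{equation}
Using $\max\{x,0\}\ge x$ in \eqref{y}, then $d_p(t)=0$, and finally \eqref{column}, we get for $t\ge1$
\begin{align}
d_i(t+1)&\le(1-\ell_i)d_i(t)+\ell_i\sum_k m_{ik}(t)d_k(t) \label{average}\\
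&\le(1-\ell_i)D(t)+\ell_i\big(1-m_{ip}(t)\big)D(t) \nonumber\\
&\le(1-\ell_i\lambda_i/N)\,D(t). \label{contraction}
\end{align}
So $D(t+1)\le qD(t)$, with $q:=1-\min_i\ell_i\lambda_i/N<1$, and ${\bf y}(t)\to\alpha{\bf 1}_N$.

It follows that $u_j(t)\to1/N$. By \eqref{m}, the finite number $e:=\limsup_{t\to\infty}|m_{ij}(t)-1/N|$ then satisfies $e\le(1-\lambda_i)e$, and hence $e=0$.
\end{proof}

The proof of the main theorem is now complete. The rest of the paper consists of comments and consequences.

\begin{remark}
The above argument also avoids two steps of \cite{DPV} that need repair as written. First, the proof of Proposition 5 there only invokes the positivity of $M(t)$ at each $t\ge1$. Positive weights alone do not close a gap: the recursion $d(t+1)=(1-2^{-t-1})d(t)$, $d(0)=1$, has a positive limit. The bound \eqref{column} supplies the missing uniformity in time. Second, the proof of Proposition 6 there replaces the sum $\sum_{s<t}(1-\lambda_i)^{t-1-s}u_j(s)$ by $\sum_{s<t}(1-\lambda_i)^{s}u_j(s)$, and the two generally have different limits. Both propositions are nonetheless true, by Theorem \ref{main}.
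\end{remark}

We now show that the same factor $q$ controls the speed of convergence of both variables.

\begin{corollary}\label{rates}
Let $N\ge2$ and $q=1-\min_i\ell_i\lambda_i/N$. Under Assumptions 1 and 2, for all $i,j$ and all $t\ge1$,
$$0\le\alpha-y_i(t)\le\alpha q^{t-1},\qquad |m_{ij}(t)-1/N|\le2q^{t-1}.$$
\end{corollary}

\begin{proof}
The first bound follows from \eqref{contraction} and $D(1)\le\alpha$. Since $\sum_k y_k(t)\ge\alpha$, it implies
$$\Big|u_j(t)-\frac1N\Big|=\frac{|\sum_k(y_j(t)-y_k(t))|}{N\sum_k y_k(t)}\le\frac{D(t)}{\alpha}\le q^{t-1}.$$
The second bound is clear for $t=1$. If it holds at time $t$, then by \eqref{m}
$$|m_{ij}(t+1)-1/N|\le\big(2(1-\lambda_i)+\lambda_i\big)q^{t-1}\le2q^t,$$
because $N\ge2$ ensures $1-\lambda_i/2\le q$.
\end{proof}

\begin{example}
Take $N\ge2$, $\lambda_i=1$ and $\ell_i=\ell$ for all $i$, $M(0)={\bf 1}_N{\bf 1}_N^\top/N$, and ${\bf y}(0)=[\alpha\ \beta\ \cdots\ \beta]^\top$ with $0<\beta<\alpha\le1$. At every time the rows of $M(t)$ are equal and have positive entries, and the agents $2,\dots,N$ share one level. Equation \eqref{y} therefore becomes
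$$D(t+1)=\big(1-\ell\,m_{21}(t)\big)D(t)>0.$$
Since $m_{21}(t)\to1/N$, the ratio $D(t+1)/D(t)$ tends to $1-\ell/N=q$. For this team, the factor $q$ in the bound on the expertise levels cannot be lowered.
\end{example}

\section{Asymptotic behavior in the presence of stubborn agents}

In this section we drop Assumption 2. Teams consisting only of stubborn agents are studied in \cite[Section IV]{DPV}, while mixed teams are left there for future work. Inequalities \eqref{column}-\eqref{contraction} were derived without Assumption 2, and they suffice to decide, for any team, whether all agents approach the level $\alpha$.

We say that a nonempty set ${\mathcal S}$ of agents is {\em closed} if all its members are stubborn and $m_{ik}(0)=0$ whenever $i\in{\mathcal S}$ and $k\notin{\mathcal S}$.

\begin{proposition}\label{stubborn}
Under Assumption 1, ${\bf y}(t)\to\alpha{\bf 1}_N$ if and only if every closed set contains an expert.
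\end{proposition}

\begin{proof}
The members of a closed set ${\mathcal S}$ never change their weights, so they only average over ${\mathcal S}$. By the induction used in Lemma \ref{invariance}, their levels never exceed $\max_{k\in{\mathcal S}}y_k(0)$. If ${\mathcal S}$ contains no expert, this number is smaller than $\alpha$.

Conversely, suppose that ${\bf y}(t)$ does not tend to $\alpha{\bf 1}_N$. By Lemma \ref{invariance}, each $d_i(t)$ has a limit $\bar d_i\ge0$, and then $\bar D:=\max_i\bar d_i>0$. The nonempty set ${\mathcal S}:=\{i:\bar d_i=\bar D\}$ contains no expert. For $i\in{\mathcal S}$, letting $t\to\infty$ in \eqref{contraction} gives $\bar D\le(1-\ell_i\lambda_i/N)\bar D$, so $\lambda_i=0$. Row $i$ of $M(t)$ is therefore constant, and letting $t\to\infty$ in \eqref{average} gives $\bar D\le\sum_k m_{ik}(0)\bar d_k$. This forces $m_{ik}(0)=0$ for all $k\notin{\mathcal S}$. Hence ${\mathcal S}$ is closed.
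\end{proof}

If $M(0)$ is irreducible, no set other than the whole team can be closed, so the condition holds for every choice of the $\lambda_i$'s. When all agents are stubborn, this recovers \cite[Proposition 8]{DPV}.

\section{Conclusions}

Under Assumptions 1 and 2, the convergence of the cooperative learning model comes down to the fact that, from time $1$ on, agent $i$ gives the best expert a weight of at least $\lambda_i/N$. This bound yields both limits, together with geometric rates. When some agents are stubborn, the only obstacle to everybody approaching the top level is a closed set that contains no expert. We have not determined the limit of ${\bf y}(t)$ when such a set is present.

\begin{thebibliography}{9}

\bibitem{Askarisichani}
O.~Askarisichani, E.~Y. Huang, K.~K. Sato, N.~E. Friedkin, F.~Bullo, and A.~K. Singh.
\newblock Expertise and confidence explain how social influence evolves along intellective tasks.
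\newblock arXiv:2011.07168, 2020.

\bibitem{DeGroot}
M.~H. DeGroot.
\newblock Reaching a consensus.
\newblock {\em Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{DPV}
G.~De~Pasquale and M.~E. Valcher.
\newblock Modeling the cooperative process of learning a task.
\newblock In {\em European Control Conference}, London, 2022. arXiv:2204.08519.

\bibitem{Huang}
E.~Y. Huang, D.~Paccagnan, W.~Mei, and F.~Bullo.
\newblock Assign and appraise: achieving optimal performance in collaborative teams.
\newblock arXiv:2008.09817, 2020.

\bibitem{Mei}
W.~Mei, N.~E. Friedkin, K.~Lewis, and F.~Bullo.
\newblock Dynamic models of appraisal networks explaining collective learning.
\newblock {\em IEEE Trans. Automatic Control}, 63(9):2898--2912, 2018.

\bibitem{PCC}
A.~V. Proskurnikov, G.~Calafiore, and M.~Cao.
\newblock Recurrent averaging inequalities in multi-agent control and social dynamics modeling.
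\newblock arXiv:1910.14465, 2019.

\bibitem{Seneta}
E.~Seneta.
\newblock Markov and the birth of chain dependence theory.
\newblock {\em International Statistical Review}, 64(3):255--263, 1996.

\bibitem{Wegner}
D.~M. Wegner.
\newblock Transactive memory: a contemporary analysis of the group mind.
\newblock In {\em Theories of Group Behavior}, pages 185--208. Springer, 1987.

\end{thebibliography}

\end{document}
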